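# Collapsibility of Stable Compact Semialgebraic Pareto Frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract** Topological properties of solution sets are a usual tool for proving that a vector optimization problem is well-posed. In this paper, we go in the opposite direction. We consider problems ordered by the nonnegative orthant whose minimal frontier is nonempty, compact and semialgebraic. We prove that the frontier is collapsible whenever it depends continuously on upper bounds imposed on the objectives, one bound at a time. Neither convexity nor differentiability is required, and every collapsible polyhedron occurs. As a consequence, the efficient set of a continuous, semialgebraic, explicitly quasiconvex problem with bounded level sets is collapsible whenever it is compact.

**Keywords** Vector optimization · Stability · Quasiconvexity · Collapsibility

## 1 Introduction

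An optimization problem is called stable, or well-posed in the sense of Hadamard, when its solutions depend continuously on its data. Crespi, Papalia and Rocca (Ref. [1]) proved that the minimal frontier of a strictly quasiconvex vector problem is stable under perturbations of the objective and of the feasible region. They also obtained the extended well-posedness of quasiconvex problems under boundedness assumptions. The key to the latter result is topological: the sets of approximate solutions are connected.

The topology of solution sets has a long history of its own. Peleg (Ref. [2]) and Luc (Ref. [3]) established the contractibility of the frontier of a convex set. For explicitly quasiconvex problems, Benoist proved that the efficient set is connected (Ref. [4]) and, under a strictness assumption, contractible (Ref. [5]). He also obtained contractibility from order-theoretic conditions on the image set (Ref. [6]). For smooth unconstrained strongly convex problems which satisfy a rank condition, the efficient set is a simplex (Ref. [7]).

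This raises two questions. Does stability by itself restrict the topology of the frontier? If so, which spaces are the frontiers of stable problems?

In this paper, we answer both questions for the Pareto order and for nonempty compact semialgebraic frontiers. We ask for stability only under a simple kind of perturbation: upper bounds are imposed on the objectives, and one bound is moved. This holds, in particular, when the objective is continuous, its level sets are bounded, and every local solution of an ε-constraint scalarization is global. Our main result is that a stable frontier is *collapsible* in the sense of Whitehead. Collapsibility is strictly stronger than contractibility, as the dunce hat and Bing's house show (Ref. [8]). A short construction based on a theorem of van de Vel (Ref. [9]) shows that there is no further restriction. We deduce the same classification for the compact efficient sets of continuous, semialgebraic, explicitly quasiconvex problems with bounded level sets.

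The closest earlier results on collapsibility known to us are discrete. They concern nerves of convex covers (Refs. [10, 11]) and the supremum sections of finite sets of vectors (Ref. [12]). The proofs for nerves use a sweep which deletes a few simplices at a time. We also sweep, by lowering one objective. For a curved frontier, one must then prove that the links met at the critical levels are collapsible. These links have lower dimension than the sets to which the hypothesis applies, and collapsibility is not inherited by the factors of a product. To overcome this, in Sect. 3 we represent links by unions of faces of a moving box, and we show that the choice of faces can be changed during the sweep. The main results are proved in Sect. 4.

## 2 Preliminaries

Let $X\subseteq\mathbb R^m$ be nonempty, let $f:X\to\mathbb R^l$, and let $C=\mathbb R^l_+$. We write $z\le y$ for $y-z\in C$, we set $e=(1,\dots,1)$, and we write $z_A=(z_i)_{i\in A}$. We consider the problem

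$$\mathrm{VP}(f,X)\qquad C\text{-}\min f(x),\quad x\in X.$$

A point $z\in f(X)$ is minimal when no other point $z'\in f(X)$ satisfies $z'\le z$. The minimal points form the frontier $M=\mathrm{Min}(f,X)$, and $\mathrm{Eff}(f,X)=f^{-1}(M)$ is the efficient set. We put $\mathrm{Lev}(f,y,X)=\{x\in X:f(x)\le y\}$ and

$$M(y):=\mathrm{Min}\big(f,\mathrm{Lev}(f,y,X)\big)=M\cap(y-C).$$

Throughout the paper, $M$ is nonempty and compact. Since distinct points of $M$ are not comparable, compactness gives

$$z^n,w^n\in M,\quad z^n\le w^n+\varepsilon_ne,\quad \varepsilon_n\to0\quad\Longrightarrow\quad z^n-w^n\to0.\tag{1}$$

**Definition 2.1** Problem $\mathrm{VP}(f,X)$ is *stable* when $M(y^n)\to M(y)$ in the sense of Kuratowski whenever $y^n\to y$, all the sets $M(y^n)$ are nonempty, and $y^n$ differs from $y$ in one fixed coordinate only.

For convex $X$, we call $f$ *explicitly quasiconvex* when each $f_j$ is quasiconvex and $f_j(x')<f_j(x)$ implies $f_j<f_j(x)$ on the segment $(x,x']$. This class contains the convex functions, the linear fractional functions with positive denominators, and the strictly $C$-quasiconvex functions of Ref. [1].

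The next proposition adapts an observation of Zang and Avriel (Ref. [13]) on scalar level sets.

**Proposition 2.1**

(i) *The problem is stable if and only if, for every $y$ and $j$, every local minimizer of $z_j$ on $M(y)$ is global.*

(ii) *Let $X$ be closed and let $f$ be continuous with bounded level sets. If, for every $y$ and $j$, every local minimizer of $f_j$ on $\mathrm{Lev}(f,y,X)$ is global, then the problem is stable. This is the case when $f$ is explicitly quasiconvex.*

*Proof* (i) Let the problem be stable and let $z\in M(y)$ not be a global minimizer of $z_j$. Replace $y_j$ by $z_j$ and then by $z_j-1/n$. Stability gives points of $M(y)$ which converge to $z$ and have a smaller $j$-th coordinate.

Conversely, the upper limit of $M(y^n)$ always lies in $M(y)$. For the lower limit, only the case $y^n_j<y_j=z_j$ needs attention. In this case $z$ is not a global minimizer of $z_j$ on $M(y)$. Hence it is a limit of points of $M(y)$ with a smaller $j$-th coordinate, and each of these points lies in $M(y^n)$ eventually.

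(ii) Let $z=f(x)\in M(y)$ not be a global minimizer of $z_j$. There are $x^n\to x$ in $\mathrm{Lev}(f,y,X)$ with $f_j(x^n)<z_j$. Since the level sets are compact, there are $z^n\in M$ with $z^n\le f(x^n)$. By (1), $z^n\to z$, and (i) applies. The last assertion follows by moving along a segment towards a better point. □

A finite simplicial complex is *collapsible* when it can be reduced to a vertex by repeatedly deleting a maximal simplex together with a facet that lies in no other simplex. A compact polyhedron is collapsible when one of its triangulations is. Equivalently, it can be reduced to a point by removing PL balls, each attached along a ball of one dimension less in its boundary. We use three standard facts (see Ref. [14]):

- a regular neighborhood of a subpolyhedron collapses onto it;
- a join with a collapsible polyhedron is collapsible;
- the cone over a collapsible polyhedron collapses onto its base.

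In the rest of this section, all sets and maps are semialgebraic, and $\cong$ denotes a semialgebraic homeomorphism. "Nash" means analytic and semialgebraic. We need the following results.

(F1) A compact set has a triangulation in which finitely many given compact subsets are subcomplexes and a given continuous function is affine on each simplex (Theorem 2.2 in Ref. [15]).

(F2) If two compact polyhedra, each with a finite family of subpolyhedra, are semialgebraically homeomorphic, then they are PL homeomorphic, families included (Ref. [16]; Theorem 2.1 in Ref. [15]).

(F3) The target of a continuous map has a finite partition such that the map is a trivial fibration over each piece, compatibly with finitely many given subsets (Hardt's theorem; see Ref. [17]).

By (F1) and (F2), collapsibility is well defined for compact semialgebraic sets and is invariant under $\cong$.

**Definition 2.2**

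(i) Let $Z$ be locally compact, and let $\varphi:Z\to(0,\infty)$ be continuous with $\{\varphi\ge a\}$ compact for every $a>0$. For small $a$, the set $\{\varphi\ge a\}$ is the *core* of $Z$. We call $Z$ collapsible when its core is. The empty set is not collapsible.

(ii) Let $x\in\sigma\subseteq P_0\subseteq P$. A compact pair $(L,L_0)$ is a *link* of $(P,P_0)$ along $\sigma$ at $x$ when the germ of $(P,P_0,\sigma)$ at $x$ is homeomorphic to the germ of $\mathbb R^d\times(\operatorname{Cone}L,\operatorname{Cone}L_0,\text{vertex})$ at a point of $\mathbb R^d\times\text{vertex}$.

The next lemma is known; for links, see Ref. [18].

**Lemma 2.1** *Up to $\cong$, the pair $(\{\varphi\ge a\},\{\varphi=a\})$ depends only on $Z$, and the link depends only on the germ.*

*Proof* Triangulate $\varphi$, extended by zero, on the one-point compactification of $Z$. Then $\{\varphi\le a\}$ is a regular neighborhood of the added point. The first claim follows from (F2) and the uniqueness of regular neighborhoods.

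Given two product descriptions of a germ, take a compact product neighborhood in each, and triangulate their union compatibly with all the sets involved. By (F2), both descriptions can be replaced by PL ones. Make the resulting PL homeomorphism of neighborhoods simplicial. The link of a $d$-simplex of $\sigma$ is then PL homeomorphic to both pairs. □

**Lemma 2.2** *Let $P$ be compact and let $h:P\to\mathbb R$ be continuous.*

(i) *Let $h$ be a trivial fibration over $(s,t)$. For $s<r<t$, the set $\{h\le r\}$ is homeomorphic to the core of $\{h<t\}$, and it is collapsible if $\{h\le s\}$ is.*

(ii) *Let $h\le t$ on $P$, and let $h$ be affine on the simplices of a triangulation. For each open simplex $\sigma\subseteq\{h=t\}$, let $(L,L_0)$ be the link of $(P,\{h=t\})$ along $\sigma$. If $\{h<t\}$ and all the sets $L\setminus L_0$ are collapsible, then so is $P$.*

*Proof* (i) The sets $\{h\le r\}$ are mutually homeomorphic. For $r$ near $t$ we get the core, and for $r$ near $s$ we get a regular neighborhood of $\{h\le s\}$.

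(ii) Take a derived subdivision in which every simplex that meets both $\{h=t\}$ and $\{h<t\}$ has its new vertex on the level $t-\eta$, with $\eta>0$ small. Delete the vertices which correspond to the simplices $\sigma\subseteq\{h=t\}$, in order of decreasing dimension. When its turn comes, the vertex of $\sigma$ has as simplicial link the join of $\partial\sigma$ with the core of $L\setminus L_0$. This join is collapsible, so the deletion is a collapse. What remains is $\{h\le t-\eta\}$. □

## 3 Sections of the Minimal Frontier

In this section, $M$ is semialgebraic. Stability is not needed yet.

Let $\tau\subseteq M$ be a $k$-dimensional Nash submanifold of $\mathbb R^l$, with Nash coordinates $\omega=(\omega_1,\dots,\omega_k)$ ranging over an open ball. Put $\Omega=\tau\times(0,\delta_0)$ and denote its points by $u=(w,\delta)$. To *shrink* $\Omega$ means to replace $\tau$ by a smaller ball, with any center, and to decrease $\delta_0$.

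By Puiseux's theorem with parameters (Ref. [19]), after shrinking, a given semialgebraic function on $\Omega$ is either zero or of the form

$$\delta^\alpha U(\omega,\delta^{1/q}),\tag{2}$$

where $\alpha\in\mathbb Q$, $q\in\mathbb N$, and $U$ is analytic and nonvanishing on a neighborhood of the closure of its domain. Hence, after shrinking, any given semialgebraic condition on $u$ holds everywhere or nowhere. By (F3), any given semialgebraic family of sets becomes trivial over $\Omega$.

*All statements about $\Omega$ are understood after a suitable shrinking.* We often omit $u$ from the notation.

Let $D$ be a Nash vector field on $\Omega$ without zeros. Apply (2) to its coefficients in the coordinates $(\omega,\log\delta)$. After multiplication by a positive function, $D$ is of one of two types.

- *Horizontal*: its coefficients are bounded, and $D\omega_i=\pm1$ for some $i$.
- *Vertical*: $D\log\delta=\pm1$, and $D\omega=O(\delta^\gamma)$ for some $\gamma>0$.

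A vertical orbit which passes near a given point of $\tau\times\{0\}$ converges, as $\delta\to0$, to a nearby point $(w^0,0)$.

**Definition 3.1** A *box* is a Nash map $\beta:\Omega\to\mathbb R^l$ such that:

(i) $\beta(w,\delta)\to w$ uniformly as $\delta\to0$;

(ii) $M(\beta(u))\ne\emptyset$;

(iii) the covectors $v_i=d\beta_i$ span the cotangent space $V$ of $\Omega$.

The box is *balanced* when the convex cone generated by the $v_i$ is $V$. An index $i$ is *tight* at $z$ when $z_i=\beta_i(u)$.

By (1), the sets $M(\beta(w,\delta))$ shrink uniformly to $\{w\}$ as $\delta\to0$. We write $\operatorname{cone}(v_A)$ for the convex cone generated by $\{v_i:i\in A\}$.

**Lemma 3.1** *Let $\beta$ be a box and let $\bar w\in\tau$. Assume that $D$ is horizontal, or that $D\beta$ has components of both signs. For $u$ near $(\bar w,0)$ and $z\in M(\beta(u))$, the maximal arc of the orbit through $u$ on which $\beta\ge z$ is compact. It shrinks to $(\bar w,0)$ as $u\to(\bar w,0)$, uniformly in $z$.*

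*Proof* Note that $z\to\bar w$. If $D$ is horizontal, the orbit exists for a fixed time in both directions, and $\delta$ changes by a bounded factor during this time. At each point $(w',\delta')$ of this piece where $\beta\ge z$, we have $w'-z\to0$ by (1). Since $D\omega_i=\pm1$, the corresponding time tends to zero.

If $D$ is vertical, orient it so that $\delta$ increases, and choose $i$ with $D\beta_i<0$. Let $(w^0,0)$ be the limit of the orbit. If the arc reached down to $\delta=0$, then $z\le w^0$, so $z=w^0$. This contradicts $z_i\le\beta_i(u)<w^0_i$. Next, fix a small height $\delta'>0$. At this height, $w^0_i-\beta_i$ is bounded below by a positive constant, as we see by integrating $D\beta_i$ between $\delta'/2$ and $\delta'$. Since $w^0_i-z_i\to0$, the arc eventually ends below $\delta'$. □

When $I=\{1,\dots,l\}\setminus\{j\}$, we write $(\beta_I,s)$ for the map with components $\beta_I$ and with $j$-th component $s$. Such a box is balanced if and only if $-ds\in\operatorname{int}\operatorname{cone}(v_I)$.

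**Lemma 3.2** *Let $(\beta_I,s)$ and $(\beta_I,t)$ be boxes with $s<t$. If $v_I$ spans $V$ and $-dt\in\operatorname{cone}(v_I)$, then $(\beta_I,s)$ is balanced.*

*Proof* Otherwise, separation gives a Nash field $D$ without zeros such that $D\beta_I\ge0$ and $Ds\ge0$. Then $Dt\le0$. Put $\beta=(\beta_I,s)$ and take $z\in M(\beta(u))$. The inequality $\beta\ge z$ persists along the forward orbit, so $D$ is vertical by Lemma 3.1.

If $\delta$ increases along $D$, then $t-s$ is positive, is nonincreasing in $\delta$, and tends to zero with $\delta$. This is impossible. If $\delta$ decreases along $D$, then $z\le\beta\le w^0$ on the forward orbit. Hence $z=\beta=w^0$ there, and $D\beta=0$. This contradicts Definition 3.1(iii). □

We now select unions of faces of a box. The chambers used for this purpose are familiar from parametric linear programming and from the theory of regular triangulations (Ref. [20]).

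**Definition 3.2** Let $I\subseteq\{1,\dots,l\}$ be such that $v_I$ spans $V$. A *wall* is a hyperplane of $V$ spanned by some of the $v_i$, $i\in I$. An *$I$-chamber* is a connected component of the complement of the walls. A chamber is *proper* when it lies in $\operatorname{cone}(v_I)$, and it *touches* a covector when its closure contains that covector. For an $I$-chamber $c$, put

$$S(c)=\big\{z\in M:\ z_I\le\beta_I,\ \ c\subseteq\operatorname{cone}\{v_i:i\in I,\ z_i=\beta_i\}\big\}.$$

The compact set $F(\beta,c)=S(c)\cap M(\beta)$ is a *section* of the box.

After shrinking, the combinatorics of walls and chambers does not depend on $u$. For $A\subseteq I$, a chamber which meets $\operatorname{cone}(v_A)$ is contained in it. A generic segment between two proper chambers passes only through proper chambers. It crosses exactly the walls that separate them, one at a time.

**Lemma 3.3** *Let $\beta$ be a box. Let $c^+,c^-$ be proper $I$-chambers with a common facet in the wall $\Pi$, and assume that $v_i\in\Pi$ for every $i\notin I$. Then $F(\beta,c^+)\cong F(\beta,c^-)$. For a given $j\notin I$, the homeomorphism can be chosen to preserve the subset $\{z_j=\beta_j\}$.*

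*Proof* Let $D$ be a Nash field annihilated by $\Pi$, oriented so that the covectors of $c^+$ are positive on it. Let $O,P,N$ be the sets of indices for which $D\beta_i$ is zero, positive and negative, respectively. Both $P$ and $N$ are nonempty, because the chambers are proper.

Choose $p$ in the relative interior of the common facet, so that $p$ lies in no other wall. For $z\in M(\beta)$, let $A(z)\subseteq I$ be the set of tight indices in $I$. Define compact subsets of $M(\beta)$ by

$$F^0=\{z:p\in\operatorname{int}\operatorname{cone}(v_{A(z)})\},\qquad Q=\{z:p\in\operatorname{cone}(v_{A(z)\cap O})\},$$

$$Q^+=\{z\in Q:A(z)\cap P\neq\emptyset\},\qquad Q^-=\{z\in Q:A(z)\cap N\ne\emptyset\}.$$

If $z\in Q$, then $p$ is a positive combination of tight covectors which form a basis of $\Pi$. If $p$ lies on the boundary of a full-dimensional $\operatorname{cone}(v_A)$, then the facet containing $p$ spans $\Pi$. These two remarks give

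$$F(\beta,c^\pm)=F^0\cup Q^\pm,\qquad F^0\cap Q=Q^+\cap Q^-.\tag{3}$$

Consider the total spaces

$$E^\pm=\{(z,u):u\in\Omega,\ z\in F(\beta(u),c^\pm)\}\cup\hat\tau,\qquad\hat\tau=\{(w,(w,0)):w\in\tau\}.$$

Both families are trivial over $\Omega$, and their fibers shrink to points as $\delta\to0$. Hence $F(\beta,c^\pm)$ is the link of $E^\pm$ along $\hat\tau$, compatibly with the subset $\{z_j=\beta_j\}$. By Lemma 2.1, it suffices to identify the germs of $E^+$ and $E^-$ at a point of $\hat\tau$.

On $F^0$, take the identity. If $z\in Q^+$ at $u$, keep $z$ fixed and follow the orbit of $D$ forward to the point $u'$ where

$$\min_{i\in N}\,(\beta_i(u')-z_i)=0.$$

By Lemma 3.1, this point exists when $(z,u)$ is near the chosen point of $\hat\tau$. It is unique and depends continuously on $(z,u)$, because the minimum is strictly decreasing along the orbit. Along the way, $\beta_O$ is constant and $\beta_P$ increases. Hence $z\in Q^-$ at $u'$.

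On $Q^+\cap Q^-$ we have $u'=u$. By (3), the two rules therefore define one continuous map. Its inverse is obtained by moving backward. By Lemma 3.1, both maps extend continuously by the identity on $\hat\tau$. They are semialgebraic, because the orbits are the connected components of the fibers of $\beta_O$, and these form a semialgebraic family by (F3). Finally, they preserve the tightness of every index in $O$. □

If $\beta$ is balanced, all chambers for the full index set are proper. By Lemma 3.3, their sections have a common homeomorphism type, which we denote by $H(\beta)$. Moreover, for $I=\{1,\dots,l\}\setminus\{j\}$,

$$H(\beta)\cong F(\beta,c)\quad\text{for every $I$-chamber $c$ that touches }-v_j.\tag{4}$$

Indeed, if $p\in c$ and $\lambda\ge0$, then $p-\lambda v_j\in c$. For $A\subseteq I$, it follows that $p\in\operatorname{cone}(v_{A\cup\{j\}})$ if and only if $c\subseteq\operatorname{cone}(v_A)$. Thus $c$ has the same section as every chamber for the full index set that it contains.

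Keep $j$, $I$ and $\beta_I$ fixed, and apply (F3) to the map $(z,u)\mapsto(u,z_j)$. We obtain finitely many Nash functions on $\Omega$, called *critical levels*, with the following property. For every $I$-chamber $c$ and every $u$, the function $z_j$ on $S(c)$ is a trivial fibration over each interval that contains no critical level.

By (4), the chamber that represents $H(\beta_I,s)$ depends on $ds$, so it changes with the level. The next lemma shows that this change is harmless.

**Lemma 3.4** *Let $(\beta_I,s)$ be a balanced box and let $(\beta_I,t)$ be a box. Assume that $s<t$ and that no critical level lies strictly between them. Let $c$ be a proper $I$-chamber that touches $-dt$. If $H(\beta_I,s)$ is collapsible, then so is $S(c)\cap\{z_j<t\}$.*

*Proof* For an $I$-chamber $c'$, let $K(c')$ be the core of $S(c')\cap\{z_j<t\}$. By Lemma 2.2(i),

$$K(c')\cong S(c')\cap\{z_j\le r\}\qquad\text{whenever } s<r<t.\tag{5}$$

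Fix a covector $q$ that lies in no wall. Let $c_s$ and $c_t$ be the chambers which contain, for small $\eta>0$, the covectors

$$-ds-\eta\,dt+\eta^2q\qquad\text{and}\qquad-dt-\eta\,ds+\eta^2q,$$

respectively. Both are proper, since $-dt$ lies in $\operatorname{cone}(v_I)$ and $-ds$ lies in its interior.

By (4) and Lemma 2.2(i), $K(c_s)$ is collapsible. Every wall separating $c_t$ from $c$ contains $dt$. Hence Lemma 3.3, applied to the box $(\beta_I,t)$, gives $K(c_t)\cong K(c)$. It remains to prove that $K(c_s)\cong K(c_t)$.

Let $\Pi$ be a wall separating $c_s$ from $c_t$, and let $D$ be a field annihilated by $\Pi$. By the choice of the two chambers, $Ds\cdot Dt<0$. We claim that there is a Nash function $r$ with

$$s<r<t,\qquad Dr=0.\tag{6}$$

On each orbit $\Gamma$ in $\Omega$, put $r=\frac12(\sup_\Gamma s+\inf_\Gamma t)$. This function is semialgebraic, because the orbits form a semialgebraic family.

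If $D$ is horizontal, then (2) gives a constant $\kappa$ such that

$$|Ds|+|Dt|=|D(t-s)|\le\kappa\,(t-s).$$

Before defining $r$, shrink $\tau$ so that all orbits last for a sufficiently short time. The displayed estimate then gives $\sup_\Gamma s<\inf_\Gamma t$.

If $D$ is vertical, consider the orbits that reach $\delta=0$; they cover a shrinking of $\Omega$. On each of them, $s$ and $t$ have the same limit $w^0_j$ and are strictly monotone in opposite directions. Hence $s<r=w_j^0<t$.

A further shrinking makes $r$ Nash, and (6) follows. Now $(\beta_I,r)$ is a box with $dr\in\Pi$. By Lemma 3.3 and (5), crossing $\Pi$ between proper chambers does not change $K$. We apply this to each wall between $c_s$ and $c_t$, each with its own function $r$. □

## 4 Collapsibility of Stable Vector Minimization Problems

**Theorem 4.1** *Let $\mathrm{Min}(f,X)$ be nonempty, compact and semialgebraic. If $\mathrm{VP}(f,X)$ is stable, then $\mathrm{Min}(f,X)$ is collapsible, and so is every nonempty set $M(y)$.*

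*Proof* We prove that $H(\beta)$ is collapsible for every balanced box $\beta$ over a manifold $\tau$ of dimension $k$. We include the case $k=-1$. In that case $\Omega$ is a point, $V=\{0\}$, $\beta$ is any vector with $M(\beta)\ne\emptyset$, and $H(\beta)=M(\beta)$. The only chamber is $\{0\}$, every box is balanced, and Lemma 3.4 reduces to Lemma 2.2(i). This case is the theorem.

We use descending induction on $k$; there is nothing to prove for $k>\dim M$. For fixed $k$, we use induction on the number of coordinates that are not constant on $M(\beta(u))$.

*Step 1. All coordinates are constant.* Then $M(\beta(u))$ is a point $z(u)$, and we may assume that its set $A$ of tight indices does not depend on $u$. Suppose that $v_A$ does not span $V$, and take a field $D$ without zeros such that $D\beta_A=0$. Since $\beta$ is balanced, $D\beta$ has components of both signs. By Lemma 3.1, the orbit reaches a point $u'$ at which $z(u)\le\beta(u')$ and an index outside $A$ is tight. But then $z(u)=z(u')$, a contradiction. Hence $\operatorname{cone}(v_A)$ contains a chamber, and the section of this chamber is a point.

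*Step 2. The sweep.* Let $z_j$ be nonconstant on $M(\beta)$, let $s_0$ be its minimum, and put $I=\{1,\dots,l\}\setminus\{j\}$. Let $s_0<s_1<\dots<s_n=\beta_j$ include all critical levels between $s_0$ and $\beta_j$. All the boxes $(\beta_I,s_\nu)$ are balanced, by Lemma 3.2. By the inner induction, $H(\beta_I,s_0)$ is collapsible.

Assume that $H(\beta_I,s_{\nu-1})$ is collapsible, and put $t=s_\nu$. Choose an $I$-chamber $c$ that touches $-dt$. By (4),

$$P_u:=S(c)\cap\{z_j\le t(u)\}\cong H(\beta_I,t).$$

By Lemma 3.4, $P_u\cap\{z_j<t\}$ is collapsible.

Triangulate one set $P_u$ so that $z_j$ is affine on simplices and the sets $\{z_i=\beta_i\}$, $i\in I$, are subcomplexes. Transport the triangulation to all $u$ by a trivialization that respects these sets and $\{z_j=t\}$. Let $\sigma_u$ be an open simplex in $\{z_j=t\}$, and let $(L,L_0)$ be the link of $(P_u,\{z_j=t\})$ along it. This link is the same for every $u$ and at every point of $\sigma_u$. By Lemma 2.2(ii), it remains to prove that $L\setminus L_0$ is collapsible.

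*Step 3. A box over a larger manifold.* Let $A\subseteq I$ be the set of tight indices on $\sigma_u$, and put $B=I\setminus A$. Since $c\subseteq\operatorname{cone}(v_A)$, the map $\beta_A$ is an immersion, and $-dt\in\operatorname{cone}(v_A)$.

Choose a small open piece of $\{(y,u):y\in\sigma_u\}$ that is a Nash manifold and on which the projection to $\Omega$ is a submersion. On this piece, $y_A=\beta_A(u)$ determines $u$ as a Nash function of $y$. We can therefore identify the piece with a Nash manifold $\tau'\subseteq M$, of dimension $k+1+\dim\sigma_u>k$. For $y\in\tau'$ and small $\varepsilon>0$, put

$$\beta'_i(y,\varepsilon)=y_i\quad(i\in A\cup\{j\}),\qquad\beta'_i(y,\varepsilon)=y_i+\varepsilon\quad(i\in B).$$

Since $y_j=t>s_0$, the point $y$ is not a global minimizer of $z_j$ on $M(\beta)$. By Proposition 2.1(i), it is not a local minimizer either. Hence

$$s'_0:=\min\{z_j:z\in M(\beta')\}<y_j.\tag{7}$$

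This is the only use of stability. In particular $B\ne\emptyset$, since $y$ is minimal.

Regard $V$ as a subspace of the new cotangent space $V'$, and put $v'_i=d\beta'_i$. Then $v_A'=v_A$ and $v'_j=dt$. The quotient $V'/V$ is the cotangent space of $\sigma_u\times\mathbb R$. The classes $\bar v_i$ of $v'_i$, $i\in B$, span it. Otherwise, some curve in $\sigma_u$ would have all its $B$-coordinates strictly increasing and its other coordinates constant, so $M$ would contain distinct comparable points. Thus $v'_I$ spans $V'$, and $\beta'$ is a box.

Choose $p\in c$. Choose $q\in V'$ in no wall, such that its class $\bar q$ lies in $\operatorname{cone}(\bar v_B)$ and in no hyperplane spanned by some of the $\bar v_i$. Let $c'$ be the $I$-chamber of $\beta'$ that contains $-dt+\eta p+\eta^2q$ for small $\eta>0$. For $A'\subseteq A$ and $B'\subseteq B$, we have

$$c'\subseteq\operatorname{cone}(v'_{A'\cup B'})\iff c\subseteq\operatorname{cone}(v_{A'})\ \text{ and }\ \bar q\in\operatorname{cone}(\bar v_{B'}).\tag{8}$$

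Indeed, in a nonnegative representation of $-dt+\eta p+\eta^2q$, the coefficients indexed by $B'$ must represent $\eta^2\bar q$. Their sum is $O(\eta^2)$, as the $d\varepsilon$-component shows. For any such coefficients, what remains to be represented by $v_{A'}$ is a covector $-dt+\eta p+O(\eta^2)$ of $V$, and it lies in $c$. This proves (8). In particular, $c'$ is proper, and it touches $-dy_j$.

*Step 4. Identification of the link.* Shrink $\tau'$ and the range of $\varepsilon$, so that the conditions in (8) are constant and the sections of $\beta'$ form a trivial family. Fix $y^0\in\tau'$ and the corresponding $u$. Take local coordinates $\xi$ on $\sigma_u\times\mathbb R$ centered at $(y^0,0)$, and put $g(\xi)=y_B+\varepsilon e_B$. Let $G$ be the derivative of $g$ at $0$; its rows are the $\bar v_i$. Define

$$\Sigma=\big\{a\in\mathbb R^B_+:\bar q\in\operatorname{cone}\{\bar v_i:a_i=0\}\big\}.$$

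For each $b\in\mathbb R^B$, the linear program $\min\{\bar q(\xi):G\xi\ge b\}$ is feasible. By the choice of $\bar q$, it has exactly one solution, which is characterized by $G\xi-b\in\Sigma$. Hence $(\xi,a)\mapsto G\xi-a$, with $a\in\Sigma$, is a bijection onto $\mathbb R^B$. Its inverse is piecewise linear and Lipschitz. Since $g-G$ has an arbitrarily small Lipschitz constant near $0$, the contraction principle shows that $(\xi,a)\mapsto g(\xi)-a$ is a homeomorphism from a neighborhood of $(0,0)$ onto a neighborhood of $y^0_B$.

Thus every $z\in P_u$ near $y^0$ has a unique local representation

$$z_B=y_B+\varepsilon e_B-a,\qquad y\in\sigma_u,\quad a\in\Sigma,$$

and this representation is continuous and semialgebraic in $z$. We also have $z_A\le y_A$ and $z_j\le y_j$. If $\varepsilon\le0$, then $z\le y$, so $z=y$ and $\varepsilon=0$.

Near $y^0$, the old constraints indexed by $B$ are slack. Hence, by (1) and (8), the fiber of $z\mapsto(y,\varepsilon)$ over a point with small $\varepsilon>0$ is exactly $F(\beta'(y,\varepsilon),c')$. These fibers form a trivial family and shrink to points as $\varepsilon\to0$. Lemma 2.1 therefore gives

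$$L\setminus L_0\cong F(\beta',c')\cap\{z_j<y_j\}.\tag{9}$$

*Step 5. Conclusion.* Let $s'$ be the largest function among $s'_0$ and the critical levels of $\beta'_I$ that are smaller than $y_j$. By (7), $s'<y_j$. By Lemma 3.2, $(\beta'_I,s')$ is a balanced box over $\tau'$. Since $\dim\tau'>k$, the outer induction shows that $H(\beta'_I,s')$ is collapsible. By Lemma 3.4, the set in (9) is collapsible. □

The following corollary shows that the topology of the frontier can force a scalarization to have a nonglobal local solution, even when the frontier is contractible.

**Corollary 4.1** *Let $X$ be closed and let $f$ be continuous with bounded level sets. Let $\mathrm{Min}(f,X)$ be compact, semialgebraic and not collapsible. Then, for some $y$ and $j$, the function $f_j$ has a local minimizer on $\mathrm{Lev}(f,y,X)$ that is not global.*

*Proof* Combine Theorem 4.1 with Proposition 2.1(ii). □

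To pass from the frontier to the efficient set, we need the following lemma.

**Lemma 4.1** *Let $g:E\to M$ be a continuous semialgebraic surjection between compact sets, with convex fibers. If $M$ is collapsible, then so is $E$.*

*Proof* Call a semialgebraic set *removable* when it has a finite filtration by closed semialgebraic subsets, starting from the empty set, whose successive differences are each $\cong\mathbb R^d\times[0,1)$ for some $d$. We record three properties.

(a) If $Q\subseteq P$ are compact, $Q$ is collapsible and $P\setminus Q$ is removable, then $P$ is collapsible. It suffices to treat $P\setminus Q\cong\mathbb R^d\times[0,1)$. By Lemma 2.1, $P$ is then a regular neighborhood of $Q$ together with a $(d+1)$-ball, attached along a $d$-ball in its boundary.

(b) If a continuous semialgebraic map has removable fibers, then its domain is removable. To see this, apply (F3), triangulate the image, and order its open simplices by dimension.

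(c) If $\emptyset\ne Q\subseteq P$ are compact, convex and semialgebraic, then $P\setminus Q$ is removable. Indeed, each ray from a fixed point of $Q$ meets it in a half-open interval or not at all, and (b) applies.

An elementary collapse of $M$ deletes a set $\cong\mathbb R^d\times[0,1)$. By (a) and (b), it suffices to show that $g^{-1}(J)$ is removable when $J\cong[0,1)$.

Take a semialgebraic selection of $g^{-1}$ on $J$. It has finitely many discontinuities, and it has one-sided limits at each of them. Start from its right limit at $0$, and at each later discontinuity join the two limits by a segment. We obtain a closed subset $\Gamma\cong[0,1)$ of $g^{-1}(J)$ which meets every fiber in a point or a segment. By (b) and (c), $g^{-1}(J)\setminus\Gamma$ is removable. Hence so is $g^{-1}(J)$. □

**Theorem 4.2** *Let $X$ be closed, convex and semialgebraic. Let $f$ be continuous, semialgebraic and explicitly quasiconvex, with bounded level sets. If $\mathrm{Eff}(f,X)$ is compact, then $\mathrm{Eff}(f,X)$ and $\mathrm{Min}(f,X)$ are collapsible.*

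*Proof* The frontier is nonempty and compact, and it is semialgebraic by the Tarski–Seidenberg theorem. It is collapsible by Proposition 2.1(ii) and Theorem 4.1. For a minimal point $z$, the fiber $f^{-1}(z)=\mathrm{Lev}(f,z,X)$ is convex. Lemma 4.1 completes the proof. □

*Remark 4.1* For continuous strictly $C$-quasiconvex $f$, the efficient set coincides with the weakly efficient set (Proposition 2.1 in Ref. [1]) and is therefore closed. In that case, it is enough to assume in Theorem 4.2 that it is bounded. The theorem also covers every linear fractional problem on a polytope whose efficient set is closed.

We now show that the previous conclusions cannot be strengthened.

**Theorem 4.3** *For a nonempty compact polyhedron $K$, the following are equivalent:*

(i) *$K$ is collapsible.*

(ii) *$K\cong\mathrm{Min}(f,X)$ for a stable problem with a compact semialgebraic frontier.*

(iii) *$K\cong\mathrm{Eff}(f,X)$ for a problem that satisfies the assumptions of Theorem 4.2.*

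*Proof* By Theorems 4.1 and 4.2, each of (ii) and (iii) implies (i). Assume (i). The case of a point is trivial.

By Ref. [9], a collapsible polyhedron is PL homeomorphic to a finite median cubical complex. Such a complex consists of the faces of a cube $X=[-1,1]^m$ whose vertices lie in a set $T\subseteq\{-1,1\}^m$, where $T$ is connected by edges and closed under the majority operation. Such a set is defined by clauses in two variables (see Ref. [21]). After deleting constant coordinates, we may thus assume that

$$K=\{x\in X:\ x_i=a\ \text{ or }\ x_j=b,\ \text{ for every }(i,a,j,b)\in\mathcal C\},$$

where $\mathcal C$ is a finite set of quadruples with $i\ne j$ and $a,b\in\{-1,1\}$. Consider the polytope

$$\Lambda=\{\lambda\in\mathbb R^m:\ \|\lambda\|_\infty\le3|T|,\ \ a\lambda_i+b\lambda_j\ge2\ \text{ for every }(i,a,j,b)\in\mathcal C\},$$

and let $\pi$ be the metric projection onto $X$. Each inequality forces $a\lambda_i\ge1$ or $b\lambda_j\ge1$. Hence $\pi(\Lambda)\subseteq K$.

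Conversely, let $x\in K$, and let $F$ be the smallest face containing it. If $|x_i|<1$, put $\lambda_i=x_i$. Otherwise, put $\lambda_i=3d_ix_i$, where $d_i\ge1$ is the length of a shortest edge path in $K$ from $F$ to a vertex with $i$-th coordinate $-x_i$. Then $\pi(\lambda)=x$.

Consider a clause, and suppose for instance that $x_j=b$. If $x_i\ne-a$, then $a\lambda_i+b\lambda_j\ge-1+3=2$. If $x_i=-a$, every path from $F$ must change coordinate $i$ before it changes coordinate $j$. Then $d_j>d_i$, so $a\lambda_i+b\lambda_j\ge3$. Hence $\lambda\in\Lambda$, and $\pi(\Lambda)=K$.

Take as objectives the functions $\|x-\lambda\|^2$, where $\lambda$ ranges over the vertices of $\Lambda$. The efficient solutions are the minimizers on $X$ of their convex combinations, so they form the set $\pi(\Lambda)=K$. By strict convexity, $f$ maps this set homeomorphically onto the frontier. This proves (iii) and, by Proposition 2.1(ii), also (ii). □

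*Remark 4.2* The dunce hat and Bing's house are contractible, but neither is a stable compact semialgebraic frontier. A collapsible PL manifold is a ball (Ref. [14]). Hence, if such a frontier is a PL manifold in its semialgebraic triangulation, it is a ball.

Stability cannot be replaced by extended well-posedness, and explicit quasiconvexity cannot be replaced by quasiconvexity, as the following example shows.

*Example 4.1* Let $X=[0,2]$ and $f(x)=(\min\{x,1\},\min\{2-x,1\})$. The function $f$ is continuous, semialgebraic and $C$-quasiconvex, and $X$ is compact. Thus the problem is well-posed with respect to the perturbations allowed in Theorem 4.1 of Ref. [1]. However, $\mathrm{Min}(f,X)=\{(0,1),(1,0)\}$ is not connected.

Our proof relies on the coordinate structure of the orthant and on the incomparability of minimal points. We leave open whether Theorem 4.2 has an analogue for nonpolyhedral cones, and whether the bounded weakly efficient set of a continuous semialgebraic quasiconvex problem is always collapsible when it is nonempty.
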